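# Uniform equilibria in polynomial stochastic games via convex duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial stochastic games have finitely many states and a continuum of actions. Their undiscounted theory has been developed for two players with opposite interests. We consider any number of players with arbitrary interests, all of whom may influence the transitions. States and actions are observed, the transition probabilities are polynomials, and the payoffs are continuous. The action sets are compact and semialgebraic, and at least two of them have no isolated points, as is the case for intervals. We show that every such game has a uniform Nash equilibrium payoff. No correlation device is used. An example shows that the equilibrium payoffs of finite discretizations, however fine, can stay at a fixed distance from those of the game.

## I. Introduction

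In a stochastic game [1], the actions of several players determine both their current payoffs and the law of the next state. When the interaction is long and its length is unknown, one looks for a *uniform equilibrium*. This asks, for every accuracy, for a single strategy profile that is an approximate Nash equilibrium at all sufficiently long horizons, with essentially the same payoff at each of them.

For finite action sets the question has a long history. Mertens and Neyman [2], building on Bewley and Kohlberg [3], settled the two-player zero-sum case. Vieille [4] settled the general two-player case. For more players, existence is known with a device that sends private signals [5]. With public signals it is known for quitting games [6] and positive recursive games (see the account in [7]). Recent preprints dispense with the device in quitting games (a theorem of Otte and Moustakas, see [8, Appendix B]) and in absorbing games [9]. Others treat payoffs defined on infinite plays, either bounded Borel payoffs [10] or limiting averages when mixed actions are observed [11]. Equilibria for such payoffs need not be uniform.

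With a continuum of actions, existence can fail. Vigeral [12] found a zero-sum game with four states, compact action sets and continuous data that has no uniform value. Some structure is therefore needed. Shah and Parrilo [13] studied stochastic games with interval action sets and polynomial data, and solved the discounted zero-sum single-controller case by semidefinite programming. Bolte, Gaubert and Vigeral [14] then proved that zero-sum games with polynomial transitions have a uniform value. This raises the question whether polynomial structure also suffices when the game is not zero-sum. To our knowledge, this was open even for two players.

The main contribution of this paper is a positive answer for any number of players, provided that two of them have action sets without isolated points. We relax the incentive constraints, charge a quadratic cost for violating them, and minimize this cost. We establish two properties of the resulting convex problem:

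1. A solution of small cost can be turned into an approximate uniform Nash equilibrium.
2. Solutions of small cost always exist.

The second property is the heart of the paper. It follows from a maximum principle for the optimal cost, combined with replies that protect a player against every small unilateral deviation at once. The proof does not use the existence theorems of [4]–[11].

Section II describes the problem and reviews the facts about moments and minmax values that we need. Section III shows how to enforce a prescribed course of play. Section IV introduces the convex problem and proves the main theorem. Section V gives an example in which discretization fails. Section VI concludes.

## II. Problem description

### A. Stochastic games

A game with players $1,\dots,N$, where $N\ge2$, consists of the following data:

1. A finite state space $S$.
2. Nonempty compact semialgebraic action sets $A_1,\dots,A_N$, with product $A$.
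3. A payoff vector $r(s,a)\in[0,1]^N$, continuous in $a\in A$.
4. Transition probabilities $p(t|s,a)$, polynomial in $a$.

At stage $n$ the players know the current state $s_n$ and all past states and actions. They choose the components of $a_n$ simultaneously and independently, and receive $r_n=r(s_n,a_n)$. The next state has law $p(\cdot|s_n,a_n)$. A strategy is a Borel map from histories to mixed actions.

**Assumption NI.** The sets $A_1$ and $A_2$ have no isolated points.

Superscripts denote players. Let $X=\prod_i\Delta(A_i)$ be the set of mixed profiles, which is compact and metrizable in the weak topology. Functions on $A$ are extended to $X$ by integration, and $(b,x^{-i})$ is the profile $x$ with its $i$th component replaced by $b$. For a function $Y$ on $S$ and a set $D\subseteq S$, put
$$PY(s,x)=\sum_t p(t|s,x)Y(t),\qquad e_D(s,x)=\sum_{t\notin D}p(t|s,x).$$
Vector inequalities are componentwise, and a scalar added to a vector is added to each component. We write $[y,y']$ for the box between two vectors, $\|\cdot\|$ for the maximum norm, and $|\cdot|$ for the Euclidean norm.

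### B. Solution concept

Let $\bar r_n=\frac1n\sum_{l\le n}r_l$, and let $\gamma_n(s,\sigma)$ be its expectation under the strategy profile $\sigma$ from the initial state $s$.

**Definition 1.** A vector $y$ is a *uniform $\varepsilon$-equilibrium payoff* at $s$ if there are $\sigma$ and $n_0$ such that
$$\|\gamma_n(s,\sigma)-y\|\le\varepsilon,\qquad \gamma^i_n(s,\tilde\sigma^i,\sigma^{-i})\le y^i+\varepsilon$$
for all $n\ge n_0$, all players $i$ and all strategies $\tilde\sigma^i$. It is a *uniform equilibrium payoff* if this holds for every $\varepsilon>0$.

A normalized discounted payoff is an average of the $\gamma_n$. Hence the same inequalities hold, with $2\varepsilon$, for all discount factors close to one.

It suffices to find a uniform $\varepsilon$-equilibrium payoff for each $\varepsilon$, since any limit point as $\varepsilon\to0$ is a uniform equilibrium payoff. By the Weierstrass theorem, we may therefore assume from now on that $r$ is polynomial.

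### C. Moments and minmax values

Let $d$ bound the degrees of $r$ and $p$. By Carathéodory's theorem, every mixed action has the same moments up to degree $2d$ as one carried by boundedly many points of its support. So these moment vectors form a compact semialgebraic set. Every function of a mixed profile used below depends only on these moments. We may thus take mixed profiles to be finitely supported whenever they are to be played.

For $0<\lambda\le1$, the discounted minmax value $v^i_\lambda:S\to[0,1]$ is the unique solution of
$$v^i_\lambda(s)=\min_{x\in X}\max_{b\in A_i}\big[\lambda r^i+(1-\lambda)Pv^i_\lambda\big](s,b,x^{-i}).\tag{1}$$
By the Tarski–Seidenberg theorem it is semialgebraic in $\lambda$, so it has a Puiseux expansion at zero. Hence $v=\lim_{\lambda\to0}v_\lambda$ exists, and $\partial_\lambda v_\lambda=O(\lambda^{\chi-1})$ for some $\chi\in(0,1)$. Define
$$H^i(s,x)=\max_{b\in A_i}Pv^i(s,b,x^{-i}).$$
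This is what player $i$ can get by deviating from $x$ if he is punished afterwards. Letting $\lambda\to0$ in (1) gives $H(s,x)\ge v(s)$.

The next two lemmas are the method of Mertens and Neyman [2], [15], in the form that we need. Fix $\omega$ with $1<\omega<1/(1-\chi)$, and put $\lambda(\kappa)=\kappa^{-\omega}$ and $\psi(\kappa)=\int_\kappa^\infty\lambda$. Given $\eta\in(0,1]$ and a large integer $K$, player $i$'s *counter* is
$$\kappa_1=K,\qquad \kappa_{n+1}=\max\{K,\ \kappa_n+r^i_n-v^i(s_{n+1})+\eta\}.$$
Let $\lambda_n=\lambda(\kappa_n)$ and $U_n=v^i_{\lambda_n}(s_n)-\psi(\kappa_n)$. Then $U_n-v^i(s_n)\to0$ uniformly as $K\to\infty$.

**Lemma 1.** For large $K$, along every play,
$$U_{n+1}-U_n\ge\lambda_nr^i_n+(1-\lambda_n)v^i_{\lambda_n}(s_{n+1})-v^i_{\lambda_n}(s_n)+\eta\lambda_n/2,\tag{2}$$
$$\sum_{l\le n}\big(r^i_l-v^i(s_{l+1})+\eta\big)\ge-\frac1{\lambda(K)}\sum_{l\le n+1}\lambda_l.\tag{3}$$
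The same holds with $r^i,v^i_\lambda,v^i$ replaced throughout by $1-r^i,1-v^i_\lambda,1-v^i$.

*Proof.* Since $\omega\chi+1>\omega$, the derivative of $\kappa\mapsto v^i_{\lambda(\kappa)}(t)-\psi(\kappa)$ is $\lambda(\kappa)(1+o(1))$. The counter moves by at most $2$. So for large $K$, updating it changes this function at $t=s_{n+1}$ by at least
$$\lambda_n(\kappa_{n+1}-\kappa_n-\eta/4)\ge\lambda_n\big(r^i_n-v^i_{\lambda_n}(s_{n+1})+\eta/2\big).$$
This gives (2). Truncation at $K$ adds at most $1$ to the counter, and does so only when $\lambda_{l+1}=\lambda(K)$. Summing the increments gives (3). The same argument applies to the complementary data. ∎

**Lemma 2.** For every $\delta>0$ and every $i$, the other players have strategies such that, for all $s$, $n$ and all strategies of $i$,
$$\mathbb E\sum_{l\le n}r^i_l\le n\,(v^i(s)+\delta)+C_\delta,$$
where $C_\delta$ is a constant.

*Proof.* Use the counter for $1-r^i$ with $\eta=\delta/2$. At stage $n$ the other players use a minimizer in (1) for $\lambda_n$, selected semialgebraically. By (2), $U_n$ is a bounded submartingale and $\mathbb E\sum_n\lambda_n$ is bounded independently of the strategy of $i$. For large $K$ it follows that $\mathbb Ev^i(s_n)\le v^i(s)+\delta/2$. Now take expectations in (3). ∎

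## III. From schemes to equilibria

A *scheme* prescribes play as follows. Each stage begins with a public lottery with finitely many outcomes. A finitely supported profile $x_n$ is then played. The lottery and $x_n$ may depend on everything observed so far. They are specified at all histories in which the actions lie in the prescribed supports, whatever the states. There are finitely many such histories at each stage.

A scheme may also carry *promises* $y_n\in[-1,2]^N$, determined together with $x_n$. These play the role of the continuation payoffs of [16]. If $h_n$ is the history at that moment, the *gain* from player $i$'s action and his accumulated gain are
$$g^i_n=\mathbb E[y^i_{n+1}\mid h_n,a^i_n]-y^i_n,\qquad G^i_n=\sum_{l\le n}g^i_l.$$

**Definition 2.** A scheme with promises is *$\delta$-credible* if it has no lottery at stage 1, if $y_n\ge v(s_n)-\delta$ at every history, and if there is $n_0$ such that $\|\mathbb Ey_{n_0}-y_1\|\le\delta$ and, with probability at least $1-\delta$:

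- (C1) $y_n\ge H(s_n,x_n)-\delta$ for all $n$;
- (C2) $G^i_n\le\delta$ for all $n$ and $i$;
- (C3) $y_n=y_{n_0}$ and $\|\bar r_n-y_n\|\le\delta$ for all $n\ge n_0$.

The game itself has no lotteries. However, the players can hide a jointly controlled lottery [17] in small perturbations of their actions. This is our only use of Assumption NI.

**Lemma 3.** Under Assumption NI, a $\delta$-credible scheme can be replaced by a $2\delta$-credible scheme with the same $y_1$ and no lotteries.

*Proof.* Choose $\delta_n>0$ with sum $\delta/6$. At stage $n$, replace each atom of $x^1_n$ and $x^2_n$ by $M_n$ nearby points of equal weight, labelled by the residues modulo $M_n$. By Assumption NI, each player's points can all be taken distinct. The original scheme is run on the underlying atoms.

The sum of the two labels is uniform and independent of the underlying atoms, even conditionally on the action of any one player. For large $M_n$, it can therefore simulate the next lottery to within $\delta_n$ in total variation. Take the new points so close to the old ones that $r$, $H$ and the transition law change by at most $\delta_n$.

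Given the history and any one player's action, the law of the next simulated history is then within $2\delta_n$ of the original law. So $g^i_n$ changes by at most $6\delta_n$, and the law of the whole simulated play changes by at most $\delta/3$. All the requirements hold with $2\delta$. ∎

When a test fails, someone must be blamed. The following lemma is due to Alon, Gunby, He, Shmaya and Solan [18]. We repeat their argument in our setting.

**Lemma 4.** Let $\sigma$ be a scheme without lotteries. Let $\mathcal A$ be a set of its histories, none extending another, with $\mathbb P_\sigma(\mathcal A)\le\delta$. One can blame a player at each $h\in\mathcal A$ so that, under any unilateral deviation, the probability of reaching $\mathcal A$ and blaming someone other than the deviator is at most $2N\sqrt\delta$.

*Proof.* A deviation by $i$ gives $h$ the probability $\mathbb P_\sigma(h)L_i(h)$, where $L_i$ is the likelihood ratio of his own actions. Considering simultaneous deviations by $i\ne j$ shows that $\sum_{\mathcal A}\mathbb P_\sigma L_iL_j\le1$. This inequality survives averaging each of $L_i$ and $L_j$ over several deviations.

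Fix a finite mixture of unilateral deviations. Let $L_i$ be the average ratio given that $i$ deviates, with $L_i=1$ if he never does. Blame a player with the largest $L_i(h)$. Given that $i$ deviates, player $j\ne i$ is blamed with probability at most
$$\sum_{\mathcal A}\mathbb P_\sigma\sqrt{L_iL_j}\le\sqrt\delta,$$
by the Cauchy–Schwarz inequality.

Randomized blaming rules form a compact convex set in the product topology, and the error probability is continuous and affine in the rule. By the minimax theorem, one rule has error at most $N\sqrt\delta$ against every deviation. Blaming its most likely choice at most doubles the error. ∎

**Theorem 1.** Under Assumption NI, if there is a $\delta$-credible scheme from $s$ with $\delta<1/2$, then $y_1$ is a uniform $O(\sqrt\delta)$-equilibrium payoff at $s$. The implied constant depends only on $N$.

*Proof.* By Lemma 3, after doubling $\delta$, we may assume that there are no lotteries. Let $\tau$ be the first stage at whose start the history shows an action outside its support or a violation of (C1)–(C3). The players follow the scheme before $\tau$. From stage $\tau$ on they punish one player, as in Lemma 2. This is a player who left his support if there is one, and otherwise the player blamed by Lemma 4.

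If nobody deviates, then $\mathbb P(\tau<\infty)\le\delta$. By (C3) and the condition on $\mathbb Ey_{n_0}$, we get $\|\gamma_n-y_1\|=O(\delta)$ for $n\ge n_0$.

Suppose that $i$ deviates. Call his action at stage $n<\tau$ *flagrant* if it lies outside the support or makes $G^i_n>\delta$. Put $W_n=y^i_n-G^i_{n-1}$ for $n\le\tau$, except that after a flagrant action at stage $n$ we put
$$W_{n+1}=v^i(s_{n+1})-\delta-G^i_{n-1}.$$
Keep $W$ constant from $\tau$ on. Given a flagrant action, its expected increment is nonpositive by (C1). Given any other action, it is zero. So $W$ is a supermartingale.

Let $u_n=y^i_n$ for $n<\tau$ and $u_n=v^i(s_\tau)$ for $n\ge\tau$. In every case the accumulated gain appearing in $W_n$ is at most $\delta$, and promises are at least $v-\delta$. Hence $u_n\le W_n+2\delta$, and $\mathbb Eu_n\le y^i_1+2\delta$.

Fix a horizon $n$. By (C3), the payoffs before $\tau$ exceed the corresponding sum of the $u_l$ by at most $\delta n+O(n_0)$. If $i$ is punished, the payoffs from $\tau$ on exceed their sum of the $u_l$ by at most $\delta n+C_\delta$ in expectation. Someone else is punished with probability at most $2N\sqrt\delta$. Therefore
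$$\gamma^i_n\le y^i_1+4\delta+2N\sqrt\delta+O\big((n_0+C_\delta)/n\big),$$
uniformly over deviations. ∎

## IV. Existence of uniform equilibria

### A. Problem setup

Fix $0<\varepsilon<1/2$ and let $B(s)=[v(s)-2\varepsilon,\,2]$. Call a pair $(s,y)$ with $y\in B(s)$ *stable* if there are a set $D\ni s$, a scheme from $s$ and an integer $n_0$ such that:

- $H(s_n,x_n)\le y+3\varepsilon$ at every history that has remained in $D$;
- with probability at least $1-\varepsilon^2$, the play never leaves $D$ and $\|\bar r_n-y\|\le3\varepsilon$ for all $n\ge n_0$.

A *plan* is a finite rooted tree whose nodes are labelled by pairs $(s,y)$ with $y\in B(s)$. Each internal node is of one of two kinds.

- At a *lottery*, the children have the same state and are drawn with probabilities under which their mean promise is $y$.
- At a *move*, a finitely supported profile $x$ is played. There is one child $(t,Y(t))$ for each $t\in S$, reached with probability $p(t|s,x)$. We require $y=PY(s,x)\ge H(s,x)-2\varepsilon$.

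At a move, a player need not be indifferent among the actions he uses. We measure the failure of indifference by
$$V(s,x,Y)=\sum_i\int\big(PY^i(s,b,x^{-i})-PY^i(s,x)\big)^2\,dx^i(b).$$
Consider the following problem over plans with root $(s,y)$:
$$\text{minimize}\quad \varepsilon^{-2}\,\mathbb E\sum_{\text{moves}}V\;+\;\mathbb P(\text{the leaf reached is not stable}).\tag{P}$$
Let $\varphi(s,y)\in[0,1]$ be the infimum. It vanishes at stable pairs. Joining plans by a lottery shows that it is convex in $y$. Joining them by a move shows that
$$\varphi(s,y)\le\sum_tp(t|s,x)\varphi(t,Y(t))+\varepsilon^{-2}V(s,x,Y).\tag{4}$$

**Lemma 5.** If $\varphi(s,y)\le3N\varepsilon$ for some $y$, then there is an $O(\varepsilon)$-credible scheme from $s$. The implied constant depends only on $N$.

*Proof.* Take a plan of cost at most $4N\varepsilon$. By passing to a cheapest child, we may assume that the root is not a lottery. Similarly, we may assume that the schemes of stable pairs have no initial lottery.

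Follow the plan. At a stable leaf, follow its scheme and keep the promise fixed while the play remains in $D$. On leaving $D$, or from the stage after an unstable leaf, promise $1$ to everybody. Wherever play has not been specified, it is arbitrary.

All promises are at least $v-3\varepsilon$. During the plan they form a martingale. Afterwards they change with probability $O(\varepsilon)$. Since the plan has bounded depth, (C1) and (C3) hold with tolerance $4\varepsilon$ and probability $1-O(\varepsilon)$, for large $n_0$.

During the plan, $G^i_n$ is a martingale with second moment at most $4N\varepsilon^3$. By Doob's inequality it exceeds $\varepsilon$ with probability at most $4N\varepsilon$. After a stable leaf and while the play is in $D$, we have $g^i_n\le2e_D(s_n,a^i_n,x_n^{-i})$. These bounds have expected sum at most $2\varepsilon^2$, so their sum exceeds $\varepsilon$ with probability at most $2\varepsilon$. This gives (C2). ∎

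It remains to show that $\varphi(s,\cdot)$ takes a small value at every state. We first perturb $\varphi$ to remove ties. Let $R(s)=[v(s),1]$. For $\|\xi\|<\varepsilon$ put
$$\Phi(s,y)=\varphi(s,y+\xi)+\varepsilon|y+\xi|^2,\qquad m(s)=\min_{y\in R(s)}\Phi(s,y),\qquad m^*=\max_sm(s).$$
The function $\Phi(s,\cdot)$ is strictly convex and Lipschitz on $[v(s)-\varepsilon,1+\varepsilon]$. Let $y^*(s)$ be its minimizer on $R(s)$. There is a subgradient $\pi(s)$ at $y^*(s)$ with $\pi(s)\cdot(y-y^*(s))\ge0$ on $R(s)$.

The number $m^*$ is a convex function of $\xi$, and $\pi(s)$ is a subgradient of it whenever $m(s)=m^*$. Fix $\xi$ at which $m^*$ is differentiable. All these $\pi(s)$ are then equal to one vector $\pi$.

Suppose that $Y(t)\in[v(t)-\varepsilon,1]$ for all $t$, and that $y=PY(s,x)\ge H(s,x)-\varepsilon$. Applying (4) to $Y+\xi$ gives the dual inequality
$$\Phi(s,y)+\varepsilon\sum_tp(t|s,x)|Y(t)-y|^2\le\sum_tp(t|s,x)\Phi(t,Y(t))+\varepsilon^{-2}V(s,x,Y).\tag{D}$$

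Choose a state with $m(s)=m^*$ and call its minimizer $\bar y$. Define
$$C=\{t: m(t)=m^*,\ y^*(t)=\bar y\},\qquad J=\{j:\pi^j>0\}.$$
By optimality, $v^j=\bar y^j$ on $C$ for $j\in J$, and $\bar y^i=1$ whenever $\pi^i<0$. Choose $c>0$ such that
$$m^*-m(t)+\varepsilon|y^*(t)-\bar y|^2\ge2c\qquad(t\notin C).\tag{5}$$
We will find a stable pair over a state of $C$. This will bound $m^*$, and hence every $m(s)$.

### B. Preliminary results

For $s\in C$ write $e=e_C$ and $z(s,x)=Py^*(s,x)-\bar y$. Then $\|z\|\le e$. Call $x$ a *$\theta$-equilibrium at $s$* if, for each $i$, every action in the support of $x^i$ maximizes $z^i(s,\cdot,x^{-i})$ to within $\theta$. This is a closed condition.

The first lemma says that such a profile can leave $C$ only at the expense of the players in $J$.

**Lemma 6.** There is $\theta\in(0,1)$ such that every $3\theta$-equilibrium $x$ at any $s\in C$ satisfies
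$$\sum_{j\in J}\pi^jz^j(s,x)\le-c\,e(s,x).$$

*Proof.* Let $3\theta\le\varepsilon$ and $y=\bar y+z(s,x)$. Since $y^*\ge v$, we have $y\ge H(s,x)-3\theta$. So (D) applies with $Y=y^*$.

First let $x$ be an exact equilibrium. Then $V=0$ and $y\in R(s)$. The first term of (D) is at least $m^*$, and the right side is at most $m^*$. Equality forces $y=\bar y$ and $e(s,x)=0$. By compactness, $e(s,x)\to0$ uniformly over $3\theta$-equilibria as $\theta\to0$.

In general, $|z^i(s,b,x^{-i})|$ is at most $3\theta+e$ on the support of $x^i$, and its integral is at most $e$, where $e=e(s,x)$. Thus $V\le N(3\theta+e)e$. The subgradient inequality, (D) and (5) give
$$\pi\cdot z\le\Phi(s,y)-m^*\le-2ce+\varepsilon Ne^2+\varepsilon^{-2}N(3\theta+e)e.$$
This is at most $-ce$ for small $\theta$. Finally, if $\pi^i<0$ then $\bar y^i=1$, so $\pi^iz^i\ge0$ and this term may be dropped. ∎

Fix this $\theta$. The next lemma supplies the replies mentioned in the introduction.

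**Lemma 7.** Let $F:A\to[-2,2]$ be continuous, with $\max_bF(b,x^{-i})\ge0$ for all $x\in X$. For every $x$ and $\rho\in(0,1]$ there is $\nu\in\Delta(A_i)$, supported on actions that maximize $F(\cdot,x^{-i})$ to within $8\rho$, such that
$$F(\nu,x^{-i})+\alpha F(\nu,b,x^{-i,k})+2\alpha^2\ge0\tag{6}$$
for all $k\ne i$, $b\in A_k$ and $0\le\alpha\le\rho$.

*Proof.* Let $\beta=(\beta^k)_{k\ne i}$ be nonnegative measures on the sets $A_k$, with masses $\alpha_k$ and total mass $\alpha\le\rho$. By multilinearity,
$$F\big(\cdot,(x^k+\beta^k)_{k\ne i}\big)\le F(\cdot,x^{-i})+\sum_{k\ne i}F(\cdot,\beta^k,x^{-i,k})+2\alpha^2,$$
because the terms of higher order sum to at most $2(\exp\alpha-1-\alpha)\le2\alpha^2$.

The left side is a positive multiple of the payoff against a mixed profile, so its maximum is nonnegative. It also differs from $F(\cdot,x^{-i})$ by at most $4\rho$. Its maximizers therefore lie in the compact set $A'$ of $8\rho$-best replies to $x^{-i}$.

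The right side is continuous, affine on $\Delta(A')$, and convex in $\beta$. By the minimax theorem, one $\nu\in\Delta(A')$ makes it nonnegative for all $\beta$. Take $\beta$ to be a single atom. ∎

Let $w=v$ on $C$ and $w=y^*$ off $C$, so that $v\le w\le y^*$. For $s\in C$ define
$$Z(s,x)=Pw(s,x)-v(s),$$
$$F^i_\lambda(s,x)=\big[\lambda r^i+(1-\lambda)Pv^i_\lambda+P(w^i-v^i)\big](s,x)-v^i_\lambda(s).$$
Note that $Z^j=z^j$ for $j\in J$. By (1), each $F^i_\lambda(s,\cdot)$ satisfies the hypothesis of Lemma 7. Choose positive $\zeta_K\to0$ such that $|F^i_\lambda-Z^i|\le\zeta_K/4$ for $\lambda\le\lambda(K)$. We consider only $K$ large enough that $\zeta_K<\theta$.

Define continuous *margins* as follows. For $j\in J$ let $\mu^j=\theta$. For $i\notin J$ let $\mu^i(s,x)$ be the smaller of $\theta$ and
$$\min_{b\in A_i}\max\big\{\theta-e,\ -\max(z^i,Z^i)\big\}(s,b,x^{-i}).$$
Thus $\mu^i(s,x)\le0$ exactly when $i\notin J$ and he has an action with $e\ge\theta$ and $\max(z^i,Z^i)\ge0$. We call $i$ *cautious* at $(s,x)$ if $\mu^i(s,x)>\zeta_K$. The players in $J$ are always cautious.

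**Lemma 8.** Let $s\in C$ and $0<\lambda^1,\dots,\lambda^N\le\lambda(K)$. There is a $2\theta$-equilibrium $x$ at $s$ such that each cautious player $i$ satisfies (6) with $\nu=x^i$, $F=F^i_{\lambda^i}(s,\cdot)$ and $\rho=\mu^i(s,x)/16$.

*Proof.* Given $x$, allow player $i$ the mixed actions supported on $2\theta$-best replies for $z^i$. If he is cautious, require (6) as well. These sets are convex. Their graph is closed, since the extra condition is imposed on an open set of profiles and its data are continuous.

To see that they are nonempty, let $i$ be cautious and take $\nu$ from Lemma 7. If $i\in J$, its support maximizes $z^i=Z^i$ to within $\theta/2+\zeta_K/2$. If $i\notin J$, every action satisfies $e<\theta$ or $\max(z^i,Z^i)\le-\mu^i$, so every action has $z^i\le\theta$. On the support of $\nu$ we have $Z^i\ge-\mu^i/2-\zeta_K/4>-\mu^i$. Hence $e<\theta$ and $z^i\ge-\theta$ there.

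The Fan–Glicksberg fixed point theorem now applies. ∎

Let $X_K(s)$ be the set of all such profiles, over all choices of the $\lambda^i$. Define a scheme $\sigma_K$, run until the play leaves $C$, as follows. Each player has a counter with $\eta=\varepsilon$. At each stage, the players use a profile from Lemma 8 for their current rates $\lambda^i_n$.

For $T\subseteq C$, let $\tau_T$ be the first stage at which the state is outside $T$. Suppose that $i$ is cautious at every $x\in X_K(s)$ with $s\in T$, and that the play starts in $T$. Combining (2) with (6) at $\alpha=0$, and using $w=v$ on $C$, gives
$$\mathbb E\,w^i(s_{n\wedge\tau_T})\ge v^i(s_1)+\frac\varepsilon2\,\mathbb E\sum_{l<n\wedge\tau_T}\lambda^i_l-o(1).\tag{7}$$
Here $o(1)\to0$ as $K\to\infty$, uniformly in $n$.

For $j\in J$ and $T=C$, this says that $\mathbb E\sum_{l<n\wedge\tau_C}z^j(s_l,x_l)\ge-o(1)$. Summing Lemma 6 along the play yields
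$$\mathbb P_{\sigma_K}(\tau_C<\infty)\to0.\tag{8}$$

Let $X_\infty(s)$ be the nonempty compact set of limit points of sequences $x_K\in X_K(s)$.

**Lemma 9.** Let $s\in C$ and $x\in X_\infty(s)$.

1. If $\mu^i(s,x)>0$, then $Z^i(s,x)\ge0$. If moreover $Z^i(s,x)=0$, then $Z^i(s,b,x^{-k})\ge0$ for all $k\ne i$ and $b\in A_k$.
2. We have $e(s,x)=0$.
3. If $z^k(s,b,x^{-k})\ge0$, then $e(s,b,x^{-k})=0$. In particular, $z^k(s,b,x^{-k})\le0$ for all $k$ and $b$.

*Proof.* For part 1, pass to the limit in (6), and then let $\alpha\to0$. Part 1 gives $z^j(s,x)\ge0$ for $j\in J$. Since $x$ is a $2\theta$-equilibrium, Lemma 6 gives part 2. Thus $z(s,x)=0$.

For part 3, let player $k$ move a small probability onto $b$. The resulting profile is a $3\theta$-equilibrium. It has $z^j\ge0$ for all $j\in J$, by part 1 if $j\ne k$ and by hypothesis if $j=k$. By Lemma 6 it cannot leave $C$. ∎

Form a directed graph on $C$, with an edge $s\to t$ in each of the following cases:

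- (a) Under $\sigma_K$ from $s$, the probability of visiting $t$ before leaving $C$ does not tend to zero.
- (b) $p(t|s,x)>0$ for some $x\in X_\infty(s)$.
- (c) $p(t|s,b,x^{-k})>0$ for some $x\in X_\infty(s)$, $k$ and $b$ with $e(s,b,x^{-k})=0$ and $Z^k(s,b,x^{-k})\ge0$.

Let $D$ be a strongly connected component that no edge leaves. Then $e_D(s,x)=0$ for $s\in D$ and $x\in X_\infty(s)$. By (8), from any state of $D$,
$$\mathbb P_{\sigma_K}(\tau_D<\infty)\to0.\tag{9}$$
Define
$$\bar H^i=\max\{Pw^i(s,b,x^{-i}):\ s\in D,\ x\in X_\infty(s),\ b\in A_i\}.\tag{10}$$
For such $s$ and $x$ we have $v(s)\le H(s,x)\le\bar H\le\bar y$, the last inequality by Lemma 9(3). For $s\in D$ let
$$\mathcal X(s)=\{x: H(s,x)\le\bar H+\varepsilon/3,\ e_D(s,x)\le\varepsilon/6\}.$$
This set is compact and is semialgebraic in the moments. It contains a neighborhood of $X_\infty(s)$, so it contains $X_K(s)$ for large $K$.

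**Lemma 10.** Let $s,t\in D$. Using only profiles from $\mathcal X$, the play can go from $s$ to $t$ without leaving $D$ with probability arbitrarily close to one. Moreover, $\Phi(s,\cdot)=\Phi(t,\cdot)$ on the box $R=[\bar H-\varepsilon/3,1]$.

*Proof.* Let $f(s)$ be the supremum of this probability. Suppose that $s$ minimizes $f$ on $D$ and that $s\to s'$. We can reach $s'$ in finite time with probability at least some fixed $q>0$, at an arbitrarily small risk $\eta$ of leaving $D$. In case (a), use $\sigma_K$ and (9). In case (b), play $x$. In case (c), play $x$ with a small weight on $b$.

Hence $f(s)\ge qf(s')+(1-q)f(s)-\eta$ for every $\eta>0$, so $s'$ also minimizes $f$. By strong connectivity, $f\equiv f(t)=1$.

Now let $y\in R$ and $x\in\mathcal X(s)$. Put $Y=y$ on $D$ and $Y=y^*$ elsewhere. Then $\|PY(s,x)-y\|\le2e_D(s,x)\le\varepsilon/3$ and $V\le4Ne_D(s,x)$. So (D) applies. As $\Phi$ is Lipschitz, there is a constant $L$ such that
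$$\Phi(s,y)\le\sum_{s'\in D}p(s'|s,x)\Phi(s',y)+L\,e_D(s,x).$$
Iterating this along the journeys just constructed gives $\Phi(s,y)\le\Phi(t,y)$. Exchange $s$ and $t$. ∎

Write $\Phi_D$ for this common function on $R$.

**Lemma 11.** We have $v=\bar H$ on $D$. For large $K$, every player is cautious at every $x\in X_K(s)$ with $s\in D$.

*Proof.* Let $Q$ be the set of players $k$ whose maximum in (10) is attained at some $(s,x,b)$ with $e_D(s,b,x^{-k})>0$. We prove the lemma for the players outside $Q$, and then show that $Q$ is empty.

*Step 1: players outside $Q$.* Let $i\notin Q$. A maximizer in (10) stays in $D$, so $\bar H^i=\max_Dv^i$. Let $T=\{s\in D:v^i(s)=\bar H^i\}$, and take $s\in T$ and $x\in X_\infty(s)$.

Suppose that $\mu^i(s,x)\le0$. Then some action has $e\ge\theta$ and $\max(z^i,Z^i)\ge0$. By Lemma 9(3) it has $Z^i\ge0$. It therefore attains the maximum in (10), contrary to $i\notin Q$. So $\mu^i(s,x)>0$.

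By (10), $Z^i(s,x)\le0$. Lemma 9(1) then gives $Z^i(s,x)=0$ and
$$Z^i(s,b,x^{-k})\ge0\qquad(k\ne i,\ b\in A_k).\tag{11}$$
Thus every profile defining an edge of type (b) or (c) from $s$ has $Z^i\ge0$. It stays in $D$, so it stays in $T$.

By compactness, for large $K$ player $i$ is cautious throughout $X_K(s)$ for $s\in T$. Since $w^i<\bar H^i$ on $D\setminus T$, (7) and (9) give $\mathbb P_{\sigma_K}(\tau_T<\infty)\to0$. So no edge of type (a) leaves $T$ either. Hence $T=D$. This proves the lemma for $i$, and shows that (11) holds on all of $D$.

*Step 2: exits.* Suppose that $Q\neq\emptyset$. For $k\in Q$, choose a maximizer $(s_k,x_k,b_k)$ that leaves $D$ with probability $e_k>0$. Let $q_k\in[0,1]^N$ be the expectation of $y^*$ at the next state, conditional on leaving $D$.

This action has $Z^k\ge0$. It must leave $C$ with positive probability, since otherwise it would give an edge of type (c) out of $D$. By Lemma 9(3) it has $z^k<0$. Therefore $k\notin J$ and $q^k_k<\bar y^k$.

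Also $w\le\bar H$ on $D$, and $w\le y^*$ everywhere. So (10) and (11) give
$$\bar H^k\le q^k_k<\bar y^k,\qquad q^i_k\ge\bar H^i\quad(i\notin Q).\tag{12}$$

*Step 3: lowering the promise.* We lower the promise until some player is indifferent to his exit. Let
$$R_0=\{y\in R: y^i\ge\bar H^i\text{ for all }i\notin Q\},\qquad R_1=\{y\in R_0: y^k\le q^k_k\text{ for some }k\in Q\}.$$
For $j\in J$ we have $j\notin Q$ and $\bar H^j=\bar y^j$. Hence $\pi\cdot(y-\bar y)\ge0$ on $R_0$, and $\bar y$ is the unique minimizer of $\Phi_D$ there.

The compact set $R_1$ contains $\bar H$ but not $\bar y$. A minimizer $\hat y$ of $\Phi_D$ on $R_1$ therefore has $\Phi_D(\hat y)>m^*$. If $\hat y^k<q^k_k$ for some $k\in Q$, a small step towards $\bar y$ would stay in $R_1$ and lower $\Phi_D$. So $\hat y^k\ge q^k_k$ for all $k\in Q$, and in particular $\hat y\ge\bar H$. Fix $k\in Q$ with $\hat y^k=q^k_k$.

At $s_k$, let $x_\alpha$ be obtained from $x_k$ by having player $k$ use $b_k$ with a small probability $\alpha$. Put $Y=\hat y$ on $D$ and $Y=y^*$ elsewhere. Then
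$$PY(s_k,x_\alpha)=\hat y+\alpha e_k(q_k-\hat y).$$
For small $\alpha$ this point lies in $R_1$, by (12). It is at least $H(s_k,x_\alpha)-\varepsilon$, by continuity.

Every action that player $k$ uses gives him exactly $\hat y^k$. Every action that another player uses leaves $D$ with probability at most $\alpha$. Hence $V=O(\alpha^2)$. Now (D) and the minimality of $\hat y$ give
$$\Phi_D(\hat y)\le(1-\alpha e_k)\Phi_D(\hat y)+\alpha e_km^*+O(\alpha^2).$$
Dividing by $\alpha$ and letting $\alpha\to0$ gives $\Phi_D(\hat y)\le m^*$, a contradiction. ∎

The last lemma uses the polynomial structure a second time. The players may have to travel inside $D$ infinitely often, and each journey may carry a risk of leaving $D$. The risks must be summable, and the journeys must be short enough not to disturb the average payoff.

**Lemma 12.** For $s\in D$ there is $y\in R(s)$ such that $(s,y+\xi)$ is stable.

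*Proof.* *The target payoff.* Fix a large $K$. By (9), the scheme $\sigma_K$ remains in $D$ forever with positive probability. By Lemma 11 and (7), $\sum_{n<\tau_D}\lambda^i_n<\infty$ almost surely, for each $i$. So (3) gives $\liminf\bar r_n\ge\bar H-\varepsilon$ almost surely on $\{\tau_D=\infty\}$.

By the strong law for martingales, we can choose such a play along which the averages of $r_n-r(s_n,x_n)$ and of $1_{\{s_{n+1}=t\}}-p(t|s_n,x_n)$ tend to zero for all $t\in S$. Let $\Lambda$ be a limit point of the empirical distributions of $(s_n,x_n)$. It is carried by pairs $(s',x)$ with $s'\in D$ and $x\in\mathcal X(s')$, and it satisfies
$$\int p(t|s',x)\,d\Lambda=\Lambda(s'=t)\quad(t\in S),\qquad u:=\int r\,d\Lambda\ge\bar H-\varepsilon.$$
By Carathéodory's theorem we may assume that $\Lambda$ is finitely supported.

Drawing $x$ by lottery from $\Lambda(\cdot|s')$ defines a finite Markov chain, for which $\Lambda$ is stationary. Let $D_1,\dots,D_h\subseteq D$ be its recurrent classes, with weights $\alpha_l>0$ and mean payoffs $u_l$. Then $u=\sum_l\alpha_lu_l$.

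*Fast travel.* Fix $t\in D$. Let $f_\lambda(t)=1$, and for the other states of $D$ let
$$f_\lambda(s')=(1-\lambda)\max_{x\in\mathcal X(s')}\sum_{s''\in D}p(s''|s',x)f_\lambda(s'').$$
This is the optimal discounted probability of reaching $t$ before leaving $D$. It tends to $1$ as $\lambda\to0$, by Lemma 10. It is semialgebraic in $\lambda$, so $f_\lambda\ge1-\lambda^{\chi'}$ for some $\chi'>0$ and all small $\lambda$.

An optimal policy for $\lambda=n^{-1/2}$ thus succeeds within $n$ stages with probability at least $1-n^{-\chi'/2}-\exp(-\sqrt n)$. Consequently there is a positive integer $M$ such that, for all large $j$, any journey in $D$ can be completed within $j^M$ stages with probability at least $1-j^{-2}$.

*The scheme.* Play in rounds $j=j_0,j_0+1,\dots$. In round $j$, for each $l$ in turn, travel to $D_l$ in at most $j^M$ stages and run the chain there for $\lceil\alpha_lj^{M+2}\rceil$ stages. At any other history in $D$, use an arbitrary profile from $\mathcal X$.

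The average payoff of a finite irreducible chain over $n$ stages has mean square error $O(1/n)$. So, except with probability $O(j^{-2})$, all journeys in round $j$ succeed and each run has average payoff within $\varepsilon/2$ of its $u_l$. For large $j_0$ these probabilities sum to at most $\varepsilon^2$.

Travel takes a vanishing fraction of each round, and each round takes a vanishing fraction of the elapsed time. Hence, when all rounds succeed, $\|\bar r_n-u\|\le\varepsilon$ beyond a deterministic $n_0$.

Let $y$ be the componentwise maximum of $u$ and $\bar H=v(s)$. Then $y\in R(s)$ and $\|y+\xi-u\|\le2\varepsilon$. Every profile used in $D$ has $H\le y+\xi+3\varepsilon$. So $(s,y+\xi)$ is stable. ∎

### C. Main theorem

**Theorem 2.** Consider a stochastic game with finitely many players and states, observed states and actions, compact semialgebraic action sets, polynomial transition probabilities and continuous payoffs. If at least two players have action sets without isolated points, then there is a uniform equilibrium payoff at every initial state.

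*Proof.* Rescale the payoffs into $[0,1]$ and, as in Section II-B, assume that they are polynomial. Fix a small $\varepsilon$. With $s$ and $y$ as in Lemma 12,
$$m^*=m(s)\le\Phi(s,y)=\varepsilon|y+\xi|^2\le3N\varepsilon.$$
For every state $t$ it follows that
$$\varphi(t,y^*(t)+\xi)\le m(t)\le3N\varepsilon.$$
Lemma 5 gives an $O(\varepsilon)$-credible scheme from $t$. Theorem 1 gives a uniform $O(\sqrt\varepsilon)$-equilibrium payoff at $t$. Take a limit point as $\varepsilon\to0$. ∎

**Remark.** The word "polynomial" cannot be replaced by "continuous". A uniform equilibrium payoff of a two-player zero-sum game is a uniform value, and the game of [12] has none.

## V. Example

We give a two-player game whose equilibria are missed by arbitrarily fine finite grids. Its transitions are of the kind used for zero-sum games in [12]. Both action sets are $[0,1]$. There are two ordinary states $1,2$ and two absorbing states $1^*,2^*$. The play starts in state $1$. The payoffs depend only on the state:

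| State | $1$ | $2$ | $1^*$ | $2^*$ |
|---|---|---|---|---|
| Payoff | $(0,1)$ | $(1,0)$ | $(0,\frac12)$ | $(\frac12,0)$ |

In state $i$ only the action $a$ of player $i$ matters. The play moves to the other ordinary state with probability $a/2$, moves to $i^*$ with probability $a^2/2$, and otherwise stays. Each player wants to leave his own state, and does so more safely by moving slowly.

**Minmax values.** Write $v_1,v_2$ for player 1's discounted minmax values in the two ordinary states. For small $\lambda$, optimizing the quadratics in (1) leads to
$$v_2-v_1=v_1\sqrt{8\lambda/(1-\lambda)},\qquad v_1^2=(1-v_2)(\tfrac12-v_2).$$
This system has a solution tending to $v_1=v_2=1/3$, with optimal actions in $[0,1]$. By uniqueness it is the solution of (1). The game is symmetric, so every uniform equilibrium payoff gives each player at least $1/3$. In particular,
$$y^1+y^2\ge2/3.$$

**An equilibrium.** Let the player who moves at stage $n$ choose $(n+n_1)^{-2/3}$, with $n_1$ large. The squares of these actions have a small sum, so absorption is unlikely. Conditionally on no absorption, the fraction of time spent in each state has mean square distance $O(n^{-1/3})$ from $1/2$. The Borel–Cantelli lemma along fourth powers shows that it converges almost surely.

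Promise $(\frac12,\frac12)$ until absorption, and the absorbing payoff afterwards. This scheme is $\delta$-credible for large $n_1$. So $(\frac12,\frac12)$ is a uniform equilibrium payoff.

**Finite grids.** Now restrict each player to a finite set containing a nonzero action. Every nonzero action absorbs with probability bounded away from zero. So almost surely the play is absorbed or eventually remains in one ordinary state.

From state $1$, player 1 can secure a limiting payoff of at least some $c_0>0$, depending on the grids, by always using a nonzero action. Indeed, he reaches state $2$ with probability at least $1/2$. Player 2 must then either stay there or risk absorption in $2^*$.

Suppose that a uniform $\varepsilon$-equilibrium eventually remains in state $1$ with probability $q$. By switching to this strategy at a late stage, if the state is then $1$, player 1 gains at least $c_0q-o(1)$. Hence $q\le2\varepsilon/c_0$. The same argument applies to state $2$. So every uniform equilibrium payoff of the finite game satisfies
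$$y^1+y^2=1/2.$$
The gap of $1/6$ does not shrink as the grids are refined. Thus Theorem 2 cannot be obtained by taking limits of equilibrium payoffs of finite restrictions, even for two players.

## VI. Conclusions and future work

We have shown that polynomial stochastic games on intervals have uniform Nash equilibrium payoffs, for any number $N\ge2$ of players and whoever controls the transitions. The same holds for compact semialgebraic action sets under Assumption NI. The continuum of actions supplies public lotteries, which make the relaxed problem convex. The polynomial structure controls the variation of the discounted minmax values and the time needed to travel safely between states.

We have not treated games in which Assumption NI fails. The equilibria rely on minmax threats and need not be subgame perfect. The proof also uses compactness, and it gives no bound on the horizon $n_0$ in terms of the accuracy. Finally, (D) is linear in the unknown function $\Phi$ and ranges over a semialgebraic set of moments and promises. It would be interesting to turn it into an effective sum of squares method for bounding equilibrium payoffs, in the spirit of [13].
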